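# ON POINTWISE LIMIT DISTRIBUTIONS AT RATES SLOWER THAN $n^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an estimator sequence for a real functional, based on i.i.d. observations, has a limit distribution at every $P$, at a rate $n^\alpha L(n)$ with $\alpha\in(0,1/2)$ and $L$ slowly varying. Let $R$ be any distribution whose intervals of each fixed length around $t$ have mass at least $\exp[-C(1+|t|^\gamma)]$. If $\gamma<1/\alpha$, then $R$ is the limit distribution, at every $P$, of a randomized estimator sequence which attains the rate uniformly wherever the given one does. The value $\gamma=1/\alpha$ is admissible, without the uniformity, if the given estimators converge jointly on overlapping subsamples. In Baire models with local two-point bounds, the condition with $\gamma=1/\alpha$ is necessary. For the value of a positive $C^r$ density at a point, this determines exactly which distributions can be the limit at every $P$.

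*Key words and phrases:* Rates of convergence, limit distributions, superefficiency, Chernoff's distribution.

## 1. Introduction

Suppose that $x_1,\dots,x_n$ are independent observations from an unknown member $P$ of a family $\mathfrak P$ of probability measures, and that a real number $\kappa(P)$ is to be estimated. In many nonparametric problems the best rate is $c_n=n^\alpha L(n)$, with $\alpha\in(0,1/2)$ and $L$ slowly varying. Pfanzagl (1999) proved that convergence at such an optimal rate to a centered limit distribution cannot be uniform, given a moment condition (see also Pfanzagl (2000)).

What remains is the type of result he found throughout the literature: a rate which is optimal in the uniform sense, and a limit distribution which is attained only pointwise. He notes in passing that such limit distributions are not unique. We ask how far the estimation problem determines them. *Which distributions can occur?*

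For regular parametric models the answer is the almost everywhere convolution theorem: At almost every parameter, a limit distribution has a certain normal factor (van der Vaart (1998), Theorem 8.9). For $\alpha<1/2$ the answer turns out to be a lower bound for the mass of intervals. Roughly, the mass near $t$ must not fall off more quickly than $\exp[-C|t|^{1/\alpha}]$. Theorem 2.1 shows that a bound of this kind is sufficient once there is any limit distribution at all. It needs no assumption on the model, and only for the exponent $1/\alpha$ itself a further assumption on the given estimator. Theorem 2.2 shows that the bound is necessary under local two-point conditions.

As an illustration, consider the value of a positive $C^1$ density with negative derivative. The maximum likelihood estimator converges at the rate $n^{1/3}$ to a rescaled Chernoff distribution, whose log-density is of the order $-|t|^3$. No estimator has a limit density proportional to $\exp[-t^4]$ at every $P$, and none has a limit with a gap in its support at every $P$. But there is an estimator whose limit puts mass $0.99$ on the point $0$ at every $P$, and which attains the rate $n^{1/3}$ uniformly on $C^1$-bounded families. There are others with purely atomic, or singular continuous, limits.

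Earlier work shows that particular limit distributions, or risks, can be improved. Brown *et al.* (1997) found that in nonparametric models every $P$ may be a point of superefficiency; see also Tsybakov ((2009), Section 1.2.4). Banerjee *et al.* (2019) average over $m$ blocks, as Pfanzagl did. For centered limits with finite variance this divides the variance by $m^{1-2\alpha}$. They show for an isotonic problem that the standardized maximal risk diverges as $m\to\infty$. Brown and Low (1996) and Cai and Low (2005) quantify the price of superefficiency at a given $P$. We know of no earlier description of the class of attainable limit distributions. The origins of the tools used here are indicated in Section 5.

Section 2 states the results, and Section 3 applies them. Section 4 gives a model without any limit distribution, and shows that the uniformity cannot be retained for the exponent $1/\alpha$. The proofs are in Section 5.

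## 2. The main results

Throughout, $c_n=n^\alpha L(n)$ with $\alpha\in(0,1/2)$ and $L$ slowly varying. Estimators may be randomized (see Remark 2.2). We write $P\circ h$ for the distribution of $h$ under $P$, and $\Rightarrow$ for weak convergence.

The sequence $\kappa^{(n)}$, $n\in\mathbb N$, has the *limit distribution* $Q$ at $P$ if $P^n\circ c_n(\kappa^{(n)}-\kappa(P))\Rightarrow Q$. It *attains the rate* on a family $\mathfrak P'$ if

$$\lim_{u\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathfrak P'}P^n\{c_n|\kappa^{(n)}-\kappa(P)|>u\}=0 .$$

This is equivalent to Definition 5.1 in Pfanzagl (1999). Here $\mathfrak P'$ may be any family on which $\kappa$ is defined.

**DEFINITION 2.1.** For $\gamma>0$, let $\mathfrak R_\gamma$ be the class of all distributions $R$ on $\mathbb R$ such that for every $\delta>0$ there is $C$ with

$$R(t-\delta,t+\delta)\ge \exp[-C(1+|t|^\gamma)]\quad\text{for all } t\in\mathbb R. \tag{2.1}$$

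These classes increase with $\gamma$. Condition (2.1) requires no smoothness. Besides the normal distributions, $\mathfrak R_2$ contains $(1-\varepsilon)Q+\varepsilon N_{(0,1)}$ for every $Q$ and $\varepsilon\in(0,1)$. It also contains $\sum_{j\ge1}2^{-j}N_j$, where $N_j$ is $N_{(0,1)}$ rounded to the lattice $2^{-j}\mathbb Z$, and the convolution of this distribution with the Cantor distribution.

For a dyadic interval $w=(i2^{-l},(i+1)2^{-l}]\subset(0,1]$, let $\kappa^{(n)}_w$ be the estimator for the sample size $\lfloor n2^{-l}\rfloor$, computed from the $x_\nu$ with

$$\lfloor in2^{-l}\rfloor<\nu\le\lfloor in2^{-l}\rfloor+\lfloor n2^{-l}\rfloor .$$

Disjoint intervals give disjoint subsamples. If $\kappa^{(n)}$ is randomized, the randomizations for different $w$ are independent.

**DEFINITION 2.2.** The sequence $\kappa^{(n)}$ *converges jointly* at $P$ if any finitely many of the variables $c_n(\kappa_w^{(n)}-\kappa(P))$ have a joint limit distribution under $P^n$.

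**THEOREM 2.1.** *Assume that $\kappa^{(n)}$, $n\in\mathbb N$, has a limit distribution $Q_P$ at every $P\in\mathfrak P$.*

(i) *Let $R\in\mathfrak R_\gamma$ for some $\gamma<1/\alpha$. Then there is an estimator sequence $\hat\kappa^{(n)}$ such that*

$$P^n\circ c_n(\hat\kappa^{(n)}-\kappa(P))\Rightarrow R\quad\text{for every }P\in\mathfrak P, \tag{2.2}$$

*and which attains the rate on every family on which $\kappa^{(n)}$ does.*

(ii) *If $\kappa^{(n)}$ converges jointly at every $P\in\mathfrak P$, then for every $R\in\mathfrak R_{1/\alpha}$ there is an estimator sequence fulfilling* (2.2).

Nothing is assumed about the $Q_P$. They may be unknown, they need not be centered or have moments, and their dependence on $P$ is arbitrary.

For the converse, let $\mathfrak P$ carry a topology, and let $H(P',P)=\int\log(dP'/dP)\,dP'$ be the Kullback–Leibler divergence.

**DEFINITION 2.3.** The *two-point condition* holds at $P$ if for every neighbourhood $V$ of $P$ there are $a>0$ and sequences $P_n^+,P_n^-\in V$ such that

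$$c_n(\kappa(P_n^\pm)-\kappa(P))\to\pm a,\qquad \limsup_{n\to\infty}nH(P_n^\pm,P)<\infty .$$

This says that the usual proof of a rate bound works in every neighbourhood of $P$, and in both directions.

**THEOREM 2.2.** *Assume that $\mathfrak P$ is a nonempty Baire space, that its topology is at least as fine as that of total variation, that $\kappa$ is continuous, and that the two-point condition holds at every $P$. If an estimator sequence has a limit distribution $R_P$ at every $P\in\mathfrak P$, then $R_P\in\mathfrak R_{1/\alpha}$ for all $P$ in a dense $G_\delta$ subset of $\mathfrak P$.*

Let $\mathfrak L$ be the class of all $R$ for which some estimator sequence fulfills (2.2). The two theorems give the following.

**COROLLARY 2.1.** *Let $\mathfrak P$ and $\kappa$ be as in Theorem 2.2. Either no estimator sequence has a limit distribution at every $P$, or*

$$\bigcup_{\gamma<1/\alpha}\mathfrak R_\gamma\subset\mathfrak L\subset\mathfrak R_{1/\alpha}.$$

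*If some estimator sequence converges jointly at every $P$, then $\mathfrak L=\mathfrak R_{1/\alpha}$.*

*Remark 2.1.* In the second case of this alternative, $\mathfrak L$ is weakly dense in the set of all distributions, but does not contain the unit mass at $0$. Hence no member of $\mathfrak L$ is maximally concentrated. Nor can a rate better than $c_n$ be attained at every $P$, even pointwise.

*Remark 2.2.* Randomization can be avoided if the observations are real and their distributions nonatomic. Set aside $2q$ observations, $q=\lfloor n^{1/2}\rfloor$. Comparing them in pairs yields $q$ fair bits, hence a variable which is uniform on the midpoints of $2^q$ equal subintervals of $(0,1)$. Insert it into the conditional quantile function of the randomized estimator, given the remaining observations. This changes the distribution function of that estimator by at most $2^{-q}$, and we have $c_{n-2q}/c_n\to1$.

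*Remark 2.3.* Theorem 2.1 is false for $\alpha=1/2$, by the convolution theorem quoted in Section 1. We do not know whether joint convergence can be dropped in (ii). The theorem concerns distributions only, and makes no assertion about expected losses.

## 3. Models in which the class is determined exactly

*Example 3.1. The value of a smooth density.*

Let $r\in\mathbb N$. Give the set of positive probability densities in $C^r[0,1]$ the $C^r$ norm, and let $\mathfrak P$ be any nonempty open subset. This is an open subset of a complete metric space, hence a Baire space. Put $\kappa(P)=p(x_0)$ with $x_0\in(0,1)$, and

$$b_n=n^{-1/(2r+1)},\qquad c_n=b_n^{-r}=n^{r/(2r+1)} .$$

Let $W$ be bounded with compact support, $\int W=1$, and $\int u^jW(u)du=0$ for $j=1,\dots,r$. Define

$$\kappa^{(n)}=(nb_n)^{-1}\sum_{\nu=1}^nW((x_\nu-x_0)/b_n).$$

By Taylor's formula the bias is $o(b_n^r)$ at every $P$. After centering, each $c_n\kappa_w^{(n)}$ is a sum of independent terms which are bounded by $O(c_n^{-1})$. The covariances of these sums converge, because $p$ is continuous at $x_0$. By Lindeberg's theorem, $\kappa^{(n)}$ converges jointly. On a $C^r$-bounded family, bias and standard deviation are uniformly $O(c_n^{-1})$, so the rate is attained there.

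Let $g$ be smooth with compact support, $g(0)=1$ and $\int g=0$. For large $n$, the densities

$$p_n^\pm(x)=p(x)\pm a\,b_n^r\,g((x-x_0)/b_n)$$

have $C^r$ distance $O(a)$ from $p$. They fulfill $c_n(\kappa(P_n^\pm)-\kappa(P))=\pm a$ and

$$nH(P_n^\pm,P)\le n\int(p_n^\pm-p)^2/p\le a^2\int g^2\Big/\min p .$$

So the two-point condition holds, and Corollary 2.1 gives

$$\mathfrak L=\mathfrak R_{2+1/r}. \tag{3.1}$$

Moreover, every $R\in\mathfrak R_\gamma$ with $\gamma<2+1/r$ is the limit distribution of an estimator sequence which attains the rate on all $C^r$-bounded families.

*Example 3.2. The value of a decreasing density.*

Take $r=1$ and the open subset $\{p'<0\}$. This is a smooth version of Example 4.3 in Pfanzagl (1999). By (3.1), $\mathfrak L=\mathfrak R_3$.

The maximum likelihood estimator has a rescaled Chernoff distribution as its limit (Prakasa Rao (1969)). The Chernoff density $f$ is positive and continuous, and $\log f(z)\sim-\frac23|z|^3$ as $|z|\to\infty$ (Groeneboom (1989), Corollary 3.4). It therefore belongs to $\mathfrak R_3$, and to no $\mathfrak R_\gamma$ with $\gamma<3$. Thus the problem imposes full support and forbids tails of a lighter order than Chernoff's, in the precise sense of (2.1). It imposes nothing else on a pointwise limit distribution.

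*Example 3.3. Interval censoring.*

Let $(x,\delta)\in[0,1]\times\{0,1\}$ have the density $F(x)^\delta(1-F(x))^{1-\delta}f_0(x)$, where $f_0$ is a fixed positive continuous density. Let $F$ range over the functions in $C^1[0,1]$ with $0<F<1$ and $F'>0$. The functional is $F(x_0)$, $x_0\in(0,1)$, and $c_n=n^{1/3}$.

Take as estimator the mean of those $\delta_\nu$ for which $|x_\nu-x_0|\le n^{-1/3}$. The number of such $\nu$ is $2f_0(x_0)n^{2/3}(1+o_P(1))$. The sum of the corresponding $\delta_\nu-F(x_0)$ has expectation $o(n^{1/3})$. Joint convergence follows as in Example 3.1, and the perturbations used there, now added to $F$, give the two-point condition. Again $\mathfrak L=\mathfrak R_3$.

## 4. Two limitations

The hypothesis of Theorem 2.1 is not automatic. Indeed, the theorem can be used to show that it fails.

*Example 4.1. A model without limit distributions.*

Let $\mathfrak P$ consist of all densities on $[0,1]$ whose $(r-1)$-th derivative is Lipschitz with a given constant. This is the analogue of Example 4.1 in Pfanzagl (1999). Let $\kappa$, $b_n$ and $c_n$ be as in Example 3.1. Then *no estimator sequence has a limit distribution at every $P\in\mathfrak P$.*

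Otherwise Theorem 2.1 (i) would give, for every $\sigma>0$, an estimator sequence $\hat\kappa^{(n)}$ with limit $N_{(0,\sigma^2)}$ at every $P$. We exclude this by the device used for individual lower bounds (compare Antos *et al.* (2000)).

Let $g$ be smooth with compact support, equal to $1$ near $0$, and with $\int g=0$. Choose $n_j$ increasing so quickly that $\sum b_{n_j}<\infty$, and that the functions $g_j(x)=g((x-x_0)/b_{n_j})$ are supported in $(0,1)$ and have derivatives with disjoint supports. For $\omega\in\{0,1\}^{\mathbb N}$ put

$$p_\omega=1+a\sum_j\omega_j\,b_{n_j}^r\,g_j .$$

If $a>0$ is small, then $p_\omega\ge1/2$ and $P_\omega\in\mathfrak P$ for every $\omega$, and $2a^2\int g^2\le1/2$.

A change of $\omega_j$ changes $c_{n_j}\kappa(P_\omega)$ by $a$. By Pinsker's inequality it changes $P_\omega^{n_j}$ by at most $1/2$ in total variation. Hence the mean over uniformly distributed $\omega$ of

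$$P_\omega^{n_j}\{c_{n_j}|\hat\kappa^{(n_j)}-\kappa(P_\omega)|\ge a/2\}$$

is at least $1/4$ for every $j$. By dominated convergence this mean tends to $N_{(0,\sigma^2)}\{|u|\ge a/2\}$, which is a contradiction for small $\sigma$.

*Example 4.2. The uniformity in Theorem* 2.1 (i) *does not extend to* (ii).

Take $r=1$ and all positive densities in Example 3.1. Assume that $\hat\kappa^{(n)}$, like the kernel estimator, attains the rate on every $C^1$-bounded family, and that it has the limit $R$ at some $P$.

With $g$ as in Example 3.1 and $t>0$, consider the densities $p(x)+tb_ng((x-x_0)/(tb_n))$. For $n\ge n(t)$ they lie in one $C^1$-bounded family, which does not depend on $t$. So there is $M$, independent of $t$, such that under these densities the event $c_n(\hat\kappa^{(n)}-\kappa(P))\ge t-M$ has probability at least $1/2$ for large $n$. Inequality (5.5) below gives

$$R[t-M,\infty)\ge\tfrac14\exp\Big[-2t^3\int g^2\Big/\min p\Big].$$

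Since $\int g^2$ can be made arbitrarily small, $\log R[t,\infty)=o(t^3)$. This excludes some members of $\mathfrak R_3$, Chernoff's distribution among them.

## 5. Lemmas and proofs

The proof of Theorem 2.1 has two parts. Lemma 5.2 turns the given estimator into a sequence of ever more precise ones. It combines block estimates by a variant of the method of Lepskii (1990); a related construction for means is in Devroye *et al.* (2016).

It is not possible to pass to the limit in this sequence and add noise with distribution $R$, for the $k$-th estimator is reliable only beyond a sample size depending on $k$ and $P$. Instead, the final estimate is confined to a decreasing sequence of intervals. Each interval is chosen with the help of one of these estimators and is never revoked. The rare wrong choices are compensated exactly at later steps. This is reminiscent of the finitary codes of Keane and Smorodinsky (1977). Feasibility is expressed through selections of random sets, as in Artstein (1983).

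**PROOF OF THEOREM 2.1.** Since $1/\alpha>2$, we may assume $\gamma>2$ in case (i). In case (ii) put $\gamma=1/\alpha$.

*Step 1. The input.* Let $\Theta$ be the set of all distributions $\Gamma$ of sequences $y=(y_k)\in\mathbb R^{\mathbb N}$ such that

$$\int\exp[k|y_k|^\gamma]\,\Gamma(dy)\le2\quad\text{for all }k\in\mathbb N. \tag{5.1}$$

This set is tight and weakly closed, hence compact and metrizable. By Lemma 5.2 there are estimators $S_k^{(n)}$ such that, for every $P\in\mathfrak P$,

$$P^n\circ\big(c_n(S_k^{(n)}-\kappa(P))\big)_{k\in\mathbb N}\Rightarrow\Gamma_P\in\Theta .$$

Lemma 5.1 gives a consistent estimator of $\Gamma_P$. Replace it by the first member of a countable dense subset of $\Theta$ whose distance from it is within $1/n$ of the infimum. We obtain a consistent estimator $\hat\Gamma_n$ with values in $\Theta$.

*Step 2. Random intervals.* Let $\mathcal I$ consist of the nonempty bounded open intervals, topologized by their endpoints, together with $\mathbb R$ as an isolated point. Write $|I|$ for the length of $I$.

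The *load* $\lambda(\mu)$ of a distribution $\mu$ on $\mathcal I$ is the infimum of all $\lambda\ge0$ for which there is a random pair $(I,Z)$ with $I\sim\mu$, $Z\in I$ a.s., and

$$\Pr\{I\ne\mathbb R,\ Z\in B\}\le\lambda R(B)\quad\text{for all Borel sets }B. \tag{5.2}$$

By mixing such pairs we see that the load is convex in $\mu$. Put also $M(\mu)=\int R(I)^{-2}\mu(dI)$.

A *cut* $\rho$ consists of finitely many bounded $J_i\in\mathcal I$ and continuous functions $\psi_i:\mathcal I\to[0,1]$ with $\sum\psi_i\le1$, such that $\psi_i(I)=0$ unless $\bar J_i\subset I$. To *apply $\rho$ at $t\in\mathbb R$* to an interval $I$ means to replace $I$ by $J_i+t$ with probability $\psi_i(I-t)$, and to keep $I$ with the remaining probability. The result is contained in $I$, and its distribution is weakly continuous in $(I,t)$. We write $\mu\rho$ for the distribution of the result if $I\sim\mu$ and $t=0$.

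*Step 3. The construction.* For every input $(y,\Gamma)\in\mathbb R^{\mathbb N}\times\Theta$ we define a Markov chain $\mathbb R=I_0\supset I_1\supset\cdots$. Step $j$ of the chain is specified by finitely many triples $(\chi_s,k_s,\rho_s)$. The $\chi_s$ form a continuous partition of unity on $\Theta$, the $k_s$ are positive integers, and the $\rho_s$ are cuts. We select $s$ with probability $\chi_s(\Gamma)$, and obtain $I_j$ by applying $\rho_s$ at $y_{k_s}$ to $I_{j-1}$.

Whatever the triples, the chain has three properties.

(a) The distribution $\Pi_j(y,\Gamma)$ of $I_j$ is weakly continuous in $(y,\Gamma)$.

(b) Adding $t$ to all coordinates of $y$ shifts the whole chain by $t$, in distribution.

(c) The probability of $I_j=\mathbb R$ does not depend on $y$.

By (a), $\mu_j(\Gamma)=\int\Pi_j(y,\Gamma)\Gamma(dy)$ is weakly continuous in $\Gamma$. We choose the triples inductively so that, for suitable constants $M_j$ and all $\Gamma\in\Theta$,

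$$\lambda(\mu_j(\Gamma))<1,\qquad\mu_j(\Gamma)\{|I|\ge2^{-j}\}\le2^{-j},\qquad M(\mu_j(\Gamma))\le M_j. \tag{5.3}$$

This is true for $j=0$. Assume it for $j-1$, and fix $\Gamma_0\in\Theta$. By Lemma 5.3 (ii) there is a cut $\rho$ such that $\mu=\mu_{j-1}(\Gamma_0)\rho$ fulfills

$$\lambda(\mu)<1,\qquad\mu\{|I|\ge2^{-j}\}<2^{-j}. \tag{5.4}$$

Let $\mu^k(\Gamma)$ be the distribution of the interval obtained as follows: Draw $y\sim\Gamma$, run $j-1$ steps with input $(y,\Gamma)$, and apply $\rho$ at $y_k$. This interval is either $I_{j-1}$ or one of the finitely many $J_i+y_k$. By (2.1) there is $C$ such that

$$\sum_iR(J_i+t)^{-2}\le\exp[C(1+|t|^\gamma)]\quad\text{for all }t .$$

Hence (5.1) gives

$$M(\mu^k(\Gamma))\le M_{j-1}+2e^C\quad\text{for all }k\ge C\text{ and }\Gamma\in\Theta .$$

By (5.1), $y_k\to0$ in $\Gamma_0$-probability. Therefore $\mu^k(\Gamma_0)\Rightarrow\mu_{j-1}(\Gamma_0)\rho$ as $k\to\infty$. The set $\{|I|\ge2^{-j}\}$ is closed. So Lemma 5.3 (i) and the portmanteau theorem show that $\mu^k(\Gamma_0)$ fulfills (5.4) for some $k\ge C$. For this $k$, the map $\Gamma\mapsto\mu^k(\Gamma)$ is continuous. For the same two reasons, $\mu^k(\Gamma)$ fulfills (5.4) on an open neighbourhood of $\Gamma_0$.

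Finitely many such neighbourhoods cover $\Theta$. Let $(k_s,\rho_s)$ be the associated pairs, and let $\chi_s$ be a subordinate continuous partition of unity. With these triples, $\mu_j(\Gamma)$ is a mixture of distributions fulfilling (5.4) and a common bound on $M$. This proves (5.3).

*Step 4. The limit distribution.* By (c) and (5.3), $\Pr\{I_j=\mathbb R\}\le2^{-j}$ for every input. Hence the intervals are a.s. eventually bounded, and their midpoints converge to a point $T$, which belongs to every $\bar I_j$. Define $\hat\kappa^{(n)}=T/c_n$, for the input

$$y=(c_nS_k^{(n)})_{k\in\mathbb N},\qquad\Gamma=\hat\Gamma_n .$$

By (b), $c_n(\hat\kappa^{(n)}-\kappa(P))$ is distributed as $T$ for the input $y=(c_n(S_k^{(n)}-\kappa(P)))_k$, $\Gamma=\hat\Gamma_n$. For this input, Step 1 and (a) show that the distribution of $I_j$ converges weakly to $\mu_j(\Gamma_P)$.

Let $F\subset\mathbb R$ be closed, let $\delta=2^{-j}$, and let $F^\delta$ be the closed $\delta$-neighbourhood of $F$. If $T\in F$, then $I_j$ belongs to one of the closed sets

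$$\{|I|\ge\delta\},\qquad\{|I|\le\delta,\ \bar I\cap F\ne\emptyset\}.$$

Under $\mu_j(\Gamma_P)$, the first has probability at most $\delta$. On the second, every point of $I$ lies in $F^\delta$. So its probability is at most $R(F^\delta)$, by (5.2) and (5.3). Thus

$$\limsup_{n\to\infty}P^n\{c_n(\hat\kappa^{(n)}-\kappa(P))\in F\}\le\delta+R(F^\delta).$$

Letting $j\to\infty$ we obtain (2.2).

*Step 5. Uniformity in case* (i). A bounded $I_j$ is one of finitely many intervals $J_i+y_k$. Hence there are constants $A_j$ and $k(j)$ such that, for every input,

$$\Pr\Big\{|T|>A_j+\max_{k\le k(j)}|y_k|\Big\}\le2^{-j}.$$

By Lemma 5.2, each $S_k^{(n)}$ attains the rate wherever $\kappa^{(n)}$ does. So the same is true for $\hat\kappa^{(n)}$. □

The next proof combines the classical category argument for pointwise convergent sequences (compare Putter and van Zwet (1996)) with a change of measure in the manner of Bahadur (1960). For any probability measures $P'$, $P$ and any event $A$, the divergence $H(P',P)$ is at least that between the distributions of $1_A$. Therefore

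$$P'(A)\log(1/P(A))\le H(P',P)+\log2. \tag{5.5}$$

**PROOF OF THEOREM 2.2.** Let $R_{P,n}=P^n\circ c_n(\hat\kappa^{(n)}-\kappa(P))$ for the given estimators $\hat\kappa^{(n)}$, and let $\pi$ be the Prohorov distance. For fixed $n$, the map $P\mapsto R_{P,n}$ is continuous. So the sets

$$F_{i,N}=\{P:\pi(R_{P,n},R_{P,n'})\le1/i\text{ for all }n,n'\ge N\}$$

are closed. For each $i$ they cover $\mathfrak P$. Since $\mathfrak P$ is a Baire space, $G=\bigcap_i\bigcup_N\operatorname{int}F_{i,N}$ is a dense $G_\delta$.

Fix $P\in G$. For every $\eta>0$ there are $N$ and a neighbourhood $V$ of $P$ such that, for $P'\in V$ and $n\ge N$,

$$\pi(R_{P',n},R_P)\le\pi(R_{P',n},R_{P',N})+\pi(R_{P',N},R_{P,N})+\pi(R_{P,N},R_P)<\eta .$$

Let $\delta>0$, and let $u_0$ be in the support of $R_P$. Put $2\tau=R_P(u_0-\delta/4,u_0+\delta/4)>0$ and $\eta=\min\{\tau,\delta/4\}$. Then

$$R_{P',n}(u_0-\delta/2,u_0+\delta/2)\ge\tau\quad\text{for }P'\in V,\ n\ge N. \tag{5.6}$$

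Take $a$ and $P_n^\pm\in V$ from Definition 2.3, and let $B$ bound $\limsup nH(P_n^\pm,P)$. For $t\ne0$ let $P_n'$ be the member with index $\lceil n(a/|t|)^{1/\alpha}\rceil$ of the sequence with the sign of $t$. For $t=0$ let $P'_n=P$. By regular variation,

$$c_n(\kappa(P_n')-\kappa(P))\to t,\qquad\limsup_{n\to\infty}nH(P_n',P)\le B(|t|/a)^{1/\alpha}.$$

By (5.6), the event $|c_n(\hat\kappa^{(n)}-\kappa(P))-u_0-t|\le3\delta/4$ has probability at least $\tau$ under $P_n'$ for large $n$. Now (5.5) and the portmanteau theorem give

$$R_P(u_0+t-\delta,u_0+t+\delta)\ge\exp\big[-\tau^{-1}\big(B(|t|/a)^{1/\alpha}+\log2\big)\big]$$

for all $t$. Hence $R_P\in\mathfrak R_{1/\alpha}$. □

The first lemma is the consistency of subsampling (Politis and Romano (1994)).

**LEMMA 5.1.** *Let $Y^{(n)}=(Y_k^{(n)})_k$ be finite or countable families of estimators with $P^n\circ(c_n(Y_k^{(n)}-\kappa(P)))_k\Rightarrow\Gamma$. Assume that $\kappa^{(n)}$ has a limit distribution at $P$. With $q=\lfloor n^{1/2}\rfloor$, compute $Y^{(q)}$ on $q$ disjoint subsamples of size $q$. Then the empirical distribution of the $q$ points $(c_q(Y_k^{(q)}-\kappa^{(n)}))_k$ converges weakly to $\Gamma$, in $P^n$-probability.*

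PROOF. With $\kappa(P)$ in place of $\kappa^{(n)}$, the points are i.i.d. and their distribution tends to $\Gamma$. The assertion then follows from Chebyshev's inequality, applied to bounded continuous functions. The replacement shifts all coordinates by $c_q(\kappa^{(n)}-\kappa(P))$, which tends to $0$ in probability since $c_q/c_n\to0$. □

**LEMMA 5.2.** *Let $\gamma>2$, under the assumptions of Theorem* 2.1 (i), *or $\gamma=1/\alpha$, under those of* (ii). *There are estimator sequences $S_k^{(n)}$, $k\in\mathbb N$, such that for every $P\in\mathfrak P$ the sequence $(c_n(S_k^{(n)}-\kappa(P)))_k$ has a limit distribution fulfilling* (5.1). *In case* (i), *each $S_k^{(n)}$ attains the rate on every family on which $\kappa^{(n)}$ does.*

PROOF. *The blocks.* Choose $\beta\in(\alpha,1/\gamma)$ in case (i), and $\beta=\alpha$ in case (ii). Put $m_l=\lceil2^{\beta\gamma l}\rceil$. For $l\ge l_0$ we fix a set $\mathcal W_l$ of $m_l$ dyadic intervals of length $2^{-l}$.

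In case (ii), $m_l=2^l$. We take $l_0=0$ and all dyadic intervals. In case (i), we take $l_0$ with $\sum_{l\ge l_0}m_l2^{-l}\le1$, and lay all the intervals side by side in order of decreasing length, so that they are disjoint.

In both cases the array $\xi_w^{(n)}=c_n(\kappa_w^{(n)}-\kappa(P))$, $w\in\bigcup_l\mathcal W_l$, converges in distribution to an array $\xi$. In case (i) this is by independence, in case (ii) by assumption. For each $l$, the variables $2^{-\alpha l}\xi_w$, $w\in\mathcal W_l$, are i.i.d. with distribution $Q_P$.

*A combination rule.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For an array $y$ and numbers $a\in(0,1)$, $h>0$, let $s_l$ be the unique solution $s$ of

$$m_l^{-1}\sum_{w\in\mathcal W_l}\Phi(2^{-\alpha l}(y_w-s))=a,$$

and put $r_l=h2^{\beta l}$. Let $z_{l_0}=s_{l_0}$. For $l>l_0$, let $z_l$ be the point of $[s_l-2r_l,s_l+2r_l]$ nearest to $z_{l-1}$. Each $z_l=z_l(y,a,h)$ is continuous, and equivariant under common shifts of the $y_w$.

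Fix $j_0$ with $2^{\beta j_0}\ge3$. For $l_0\le l\le l^*$ we have the following implication.

$$\begin{gathered}\text{If }|s_i|\le r_i\text{ for }l\le i\le l^*,\text{ then }|z_{l^*}|\le3r_l;\\ \text{if in addition }l^*\ge l+j_0,\text{ then }z_{l^*}=z_{l+j_0}.\end{gathered} \tag{5.7}$$

Indeed, $|z_l|\le3r_l$, and the interval at level $i$ contains $[-r_i,r_i]$. Projection onto it does not increase $|z|$, and does not move $z$ once $r_i\ge3r_l$.

*The rule in the limit.* Put

$$G(v)=\int\Phi(u-v)Q_P(du),\qquad a=G(0),\qquad d=\int\varphi(|u|+1)Q_P(du)\in(0,1/4).$$

Then $G(v)\le a-dv$ and $G(-v)\ge a+dv$ for $0\le v\le1$. For $K\ge1$, take

$$h=(2d^2/K)^{1/(\gamma-2)}\le K^{-1/(\gamma-2)}\le1,$$

and apply the rule to $(\xi,a,h)$. If $s_l>r_l\ge h2^{\alpha l}$, then the mean of the $\Phi(2^{-\alpha l}\xi_w-h)$ exceeds $a$, whereas its expectation is at most $a-dh$. The case $s_l<-r_l$ is symmetric. By Hoeffding's inequality,

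$$\Pr\{|s_l|>r_l\}\le2\exp[-2m_ld^2h^2]\le2\exp[-Kr_l^\gamma]. \tag{5.8}$$

Let $N$ be the smallest $l\ge l_0$ such that $|s_i|\le r_i$ for all $i\ge l$. It is a.s. finite by (5.8). By (5.7), $e=\lim z_l$ exists and $|e|\le3r_N$. If $N=l+1>l_0$, then $|s_l|>r_l$ and $|e|\le6r_l$.

Given $k$, define $\varepsilon>0$ by $\exp[k(6\varepsilon)^\gamma]=3/2$. Let $K>6^\gamma k$ be so large that $2^{\beta l_0}K^{-1/(\gamma-2)}\le\varepsilon$, which ensures $r_{l_0}\le\varepsilon$. Then

$$\begin{aligned}E\exp[k|e|^\gamma]&\le\tfrac32+2\sum_{l:\,r_l>\varepsilon}\exp[-(K-6^\gamma k)r_l^\gamma]\\&\le\tfrac32+2\sum_{i\ge0}\exp[-(K-6^\gamma k)\varepsilon^\gamma2^{\beta\gamma i}].\end{aligned}$$

This is at most $2$ for a suitable $K=K_k$, which does not depend on $P$. Write $h_k(d)$ and $e_k$ for the corresponding $h$ and $e$. The distribution of $(e_k)_k$ fulfills (5.1).

*The estimators.* Let $\hat Q_n$ be the estimator of $Q_P$ given by Lemma 5.1 for $Y^{(n)}=\kappa^{(n)}$. Let $\hat a_n$ and $\hat d_n$ be $a$ and $d$ computed from $\hat Q_n$. They are consistent. Choose $l_n\to\infty$ so slowly that $2^{l_n}\le n^{1/2}$ and

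$$\max_{l\le l_n}\big|2^{-\alpha l}c_n/c_{\lfloor n2^{-l}\rfloor}-1\big|\to0. \tag{5.9}$$

This choice depends on $(c_n)$ only. For $l_n\ge l_0$ define

$$S_k^{(n)}=c_n^{-1}z_{l_n}\big((c_n\kappa_w^{(n)})_w,\ \hat a_n,\ h_k(\hat d_n)\big),$$

and put $S_k^{(n)}=\kappa^{(n)}$ for the finitely many other $n$. From now on, $s_l$, $r_l$ and $z_l$ refer to the input $(\xi^{(n)},\hat a_n,h_k(\hat d_n))$. By equivariance, $c_n(S_k^{(n)}-\kappa(P))=z_{l_n}$.

Let $G_{n,l}(v)=E\,\Phi(2^{-\alpha l}\xi_w^{(n)}-v)$ for $w\in\mathcal W_l$. By (5.9), $G_{n,l}(v)\to G(v)$ uniformly in $l_0\le l\le l_n$, for each $v$. With $h=h_k(d)$, the event

$$E_n=\{|\hat a_n-a|\le dh/8,\ h_k(\hat d_n)\ge h/2\}$$

has probability tending to $1$. For large $n$, we have $|G_{n,l}(\pm h/2)-G(\pm h/2)|\le dh/8$ for all these $l$. On $E_n$, the inequality $|s_l|>r_l$ then forces one of the two means of $\Phi(2^{-\alpha l}\xi^{(n)}_w\mp h/2)$ to deviate from its expectation by at least $dh/4$. So

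$$P^n(E_n\cap\{|s_l|>r_l\})\le2\exp[-m_ld^2h^2/8],\qquad l_0\le l\le l_n .$$

Together with (5.7) this yields

$$\lim_{l\to\infty}\limsup_{n\to\infty}P^n\{z_{l_n}\ne z_{l+j_0}\}=0 .$$

For fixed $l$, the variables $z_{l+j_0}$ belonging to finitely many $k$ converge jointly in distribution to their counterparts for $(\xi,a,h_k(d))$, by continuity. These counterparts converge a.s. to the $e_k$ as $l\to\infty$. The approximation theorem for weak convergence (Billingsley (1999), Theorem 3.2) now shows that $(c_n(S_k^{(n)}-\kappa(P)))_k$ converges in distribution to $(e_k)_k$.

*Uniformity in case* (i). Assume that $\kappa^{(n)}$ attains the rate on $\mathfrak P'$. All estimates which follow are uniform on $\mathfrak P'$.

As in the proof of Lemma 5.1, there is $A$ such that $\hat Q_n[-A,A]\ge1/2$ with probability tending to $1$. Hence, for fixed $k$, there is $\eta>0$ such that

$$E_n'=\{\eta\le\hat a_n\le1-\eta,\ h_k(\hat d_n)\ge\eta\}$$

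has probability tending to $1$. By (5.9) there is $v$ such that $G_{n,l}(v)\le\eta/2$ and $G_{n,l}(-v)\ge1-\eta/2$ for large $n$ and $l_0\le l\le l_n$.

Since $\beta>\alpha$, there is $l_1\ge l_0$ such that $r_l\ge v2^{\alpha l}$ on $E'_n$ for $l\ge l_1$. Hoeffding's inequality gives

$$P^n(E'_n\cap\{|s_l|>r_l\})\le2\exp[-m_l\eta^2/2],\qquad l_1\le l\le l_n .$$

Using (5.7) and $h_k\le1$, we obtain for $l\ge l_1$

$$\limsup_{n\to\infty}\sup_{P\in\mathfrak P'}P^n\{c_n|S_k^{(n)}-\kappa(P)|>3\cdot2^{\beta l}\}\le2\sum_{i\ge l}\exp[-m_i\eta^2/2].$$

The right side tends to $0$ as $l\to\infty$. □

The last lemma uses the notation of Step 2. Recall that $R(I)>0$ for every $I\in\mathcal I$.

**LEMMA 5.3.** (i) *If $\mu_i\Rightarrow\mu$ and $\sup_iM(\mu_i)<\infty$, then $\limsup\lambda(\mu_i)\le\lambda(\mu)$.*

(ii) *If $\lambda(\mu)<1$ and $M(\mu)<\infty$, then for every $\delta>0$ there is a cut $\rho$ with $\lambda(\mu\rho)<1$ and $\mu\rho\{|I|\ge\delta\}<\delta$.*

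PROOF. Ad (i). Let $\lambda>\lambda(\mu)$. By Skorohod's representation there are $I^{(i)}\sim\mu_i$ converging a.s. to $I\sim\mu$. Enlarging the probability space, we may add $Z\in I$ fulfilling (5.2).

Let $A_i$ be the event that $Z\notin I^{(i)}$, or that exactly one of $I$ and $I^{(i)}$ equals $\mathbb R$. Since $I$ is an open interval and $\mathbb R$ is isolated in $\mathcal I$, we have $\Pr(A_i)\to0$. Put $Z_i=Z$ outside $A_i$. On $A_i$, draw $Z_i$ from $R$ conditioned on $I^{(i)}$. Then $Z_i\in I^{(i)}$, and

$$\begin{aligned}\Pr\{I^{(i)}\ne\mathbb R,\ Z_i\in B\}&\le\lambda R(B)+R(B)\,E\big[1_{A_i}/R(I^{(i)})\big]\\&\le\Big(\lambda+\big(\Pr(A_i)M(\mu_i)\big)^{1/2}\Big)R(B).\end{aligned}$$

The assertion follows.

Ad (ii). Choose $\lambda<1$ with $\lambda>\max\{\lambda(\mu),1-\delta/2\}$, and a pair $(I,Z)$ fulfilling (5.2). Let $\nu(B)$ be the left side of (5.2). The event $\{I=\mathbb R\}$ has probability

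$$1-\nu(\mathbb R)=(1-\lambda)+(\lambda R-\nu)(\mathbb R).$$

By randomization, split it into an event $D$ of probability $1-\lambda$ and a remainder. On the remainder, redefine $Z$ so that its distribution there is the nonnegative measure $\lambda R-\nu$. Then $Z\in I$ still holds, and

$$\Pr(D^c\cap\{Z\in B\})=\lambda R(B).$$

Enumerate the open intervals with rational endpoints and length less than $\delta$ as $J_1,J_2,\dots$. Let $\iota$ be the first index with $Z\in J_\iota$ and $\bar J_\iota\subset I$. It is a.s. finite, so $\Pr\{\iota>m\}<\delta/2$ for some $m$.

Put $I'=J_\iota$ on $D^c\cap\{\iota\le m\}$, and $I'=I$ otherwise. Then $Z\in I'$ and $\{I'\ne\mathbb R\}\subset D^c$. Hence the distribution of $I'$ has load at most $\lambda$. Moreover, $\Pr\{|I'|\ge\delta\}<\delta$.

The transition from $I$ to $I'$ is given by the functions

$$\psi_i(I)=\Pr(D^c\cap\{\iota=i\}\mid I),\qquad i\le m .$$

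They have all the properties of a cut except continuity. Each $\psi_i$ can be taken to vanish outside the open set $\{I:\bar J_i\subset I\}$. Approximate it in $L_1(\mu)$ by nonnegative continuous functions vanishing outside this set, and divide the approximating functions by the larger of $1$ and their sum over $i$.

This gives cuts $\rho$ for which $\mu\rho$ tends to the distribution of $I'$ in total variation, while

$$M(\mu\rho)\le M(\mu)+\max_{i\le m}R(J_i)^{-2}.$$

By (i), all sufficiently close approximations have both required properties. □
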